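# The Cost of Marginalizing Without Negative Atoms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The lifting procedure of Pakzad and Anantharam creates junction trees by splitting atoms of σ-fields, and it allows the new atoms to have negative weight. We study what can be done without negative weights, for a fixed number of variables over a growing alphabet of size $Q$. Let the measure be a fixed nonnegative function of finitely many independent, uniformly random local tables. We show that, with high probability, the smallest monotone program for the marginalization has size $Q^{\tau}$ up to polylogarithmic factors. Here $\tau$ is the least clique size at which the function splits into nonnegative terms that can each be triangulated. For each fixed $M$ and $\epsilon>0$, and infinitely many $q$, we then construct at random a positive measure on $M$ σ-fields with $q$ atoms each. A lifting with one negative central atom marginalizes it in $O(q^{1+\epsilon})$ operations, while every monotone program needs $q^{M-\epsilon}$. If every partition of the σ-fields into $k$ parts can be made conditionally independent with $q^{\epsilon}$ positive atoms, the worst-case exponent is $\lceil M/k\rceil$ to within $\epsilon$. The lower bounds tolerate a small total variation error that does not depend on the alphabet size.**

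***Index Terms*—Generalized distributive law (GDL), junction tree, lifting, lower bounds, monotone arithmetic circuits, signed measures.**

## I. Introduction

The generalized distributive law (GDL) [1] marginalizes a product function by passing messages on a junction tree, usually obtained by triangulation. Pakzad and Anantharam [2] replace triangulation by *lifting*. It departs from the conventional procedure in two ways: atoms may be split in directions unrelated to the variables, and the pieces may receive negative weight. In [2] the first freedom is the source of the savings, and the second is valued because it makes the splits easy to compute.

In this paper we ask how far the first freedom goes without the second. The following example shows the kind of answer we obtain.

*Example 1:* Let $A,B,C$ be fixed $Q\times Q$ matrices of zeros and ones, and let $c\ge0$. For arbitrary functions $X_1,X_2,X_3$ we want the sum of $X_1(x_1)X_2(x_2)X_3(x_3)\mu(x)$, where
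$$\mu(x)=\big(A(x_1,x_2)+B(x_2,x_3)+C(x_1,x_3)-1\big)^2+c .$$
Each term in the expansion of the square involves at most two matrices, so GDL handles it in $O(Q^2)$ operations. Some of these terms are negative. When $c\ge1/2$ they can be avoided, since
$$\mu=c-\tfrac12+\tfrac12\sum_{\{U,U'\}\subset\{A,B,C\}}\big[(1-U)(1-U')+3UU'\big].\tag{1}$$
For fixed $c<1/2$ and almost all matrices, we will see that $Q^{3-o(1)}$ operations are needed by every algorithm that uses only sums, products and nonnegative constants. □

Our main result, Theorem 6, treats any measure that is a fixed nonnegative function of independent random local tables, as the alphabet grows. Up to polylogarithmic factors, the best monotone algorithm writes the measure as a bounded sum of nonnegative terms and runs the *conventional* GDL on each. No positive lifting has a better exponent.

We apply this in Theorem 9 to show that negative atoms can save almost the whole cost of brute force. For fixed $M$, one negative central atom can lower the cost from $q^{M-\epsilon}$ to $O(q^{1+\epsilon})$. Corollary 10 finds the worst-case exponent when the independence of any $k$ groups of σ-fields can be created cheaply with positive atoms.

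That subtraction helps has been known since Valiant [3]. The closest result to ours is due to Cavalar *et al.* [4]. They give explicit polynomials of constant degree $M$ in $v$ indeterminates, with depth-three circuits of size $O(v\log^2v)$ and monotone complexity $(v/M)^{\Omega(M)}$. They ask whether $\Omega\big(\binom vM\big)$ is attainable. Theorem 9 reaches this up to a factor $v^\epsilon$, with a nonexplicit polynomial of depth-three size $O(v^{1+\epsilon})$. For matrices, nearly maximal gaps were known for linear circuits (see [5]) and for nonnegative rank [6]. Komarath, Pandey and Rahul [7] showed that treewidth gives the monotone exponent of graph homomorphism polynomials. This is the counterpart of Theorem 6 for a uniform measure.

Corollary 10 bears on a question of Nisan [8]. Over a field, the ranks of the cuts of a chain can all be attained in one factorization. Fournier *et al.* [9] showed that this fails for nonnegative ranks. Draisma, Kushilevitz and Weinreb [10] found an exponential gap between two-party and three-party nondeterministic communication. We determine the worst-case exponent for every number of parts.

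Several of our tools are borrowed. Reducing a composed function to nonnegative local terms of its outer function follows [11], [12]. Sunflowers were used for monotone lower bounds by Razborov [13], and for composed functions in [14]. The linear functional of Lemma 8 is that of Grigoriev [15] and Schoenebeck [16]. The new step is a two-way message-passing procedure that extracts a random triangulation from a program and loses nothing in the exponent.

Section II gives the definitions. Section III extracts the triangulation, and Section IV proves the main theorem. Section V constructs the extremal measures. Section VI contains examples, and Section VII concludes. Two probabilistic constructions are left to the appendices.

## II. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\Omega=[Q]^n$. Let $D_1,\dots,D_M$ be *local domains* with union $[n]$, and let $\mathcal F_m$ be the σ-field generated by $x_{D_m}$. As in [2], the measure $\mu$ is fixed in advance and the random variables $X_m\in\mathcal F_m$ are arbitrary. We study the computation of
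$$Z_\mu=\sum_{x\in\Omega}\mu(x)\prod_{m=1}^MX_m(x_{D_m}),$$
viewed as a polynomial in the indeterminates $X_m(\cdot)$. It is a fixed weighted sum of the entries of any one of the conditional expectations sought in [2].

*Definition 1:* A *monotone program* starts from the indeterminates and arbitrary nonnegative real constants. Each step adds or multiplies two earlier quantities. Its *size* is the number of steps. Inputs and steps are both called *gates*. □

A lifting [2, Def. 5] refines the sample space and the σ-fields consistently with $\mu$. We allow auxiliary σ-fields that are trivial before lifting, as in [2, Example 2]. A lifting is *positive* if the lifted measure is nonnegative. On a junction tree of a positive lifting, the update rule [2, eq. (9)] is a monotone program. Our lower bounds therefore cover all such trees.

We next describe the measures. Fix nonempty *scopes* $S_1,\dots,S_J\subseteq[n]$, an integer $p\ge2$, and a function $F:\mathbb Z_p^J\to[0,\infty)$ that is not identically zero. Given *tables* $g_j:[Q]^{S_j}\to\mathbb Z_p$, put
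$$g(x)=\big(g_1(x_{S_1}),\dots,g_J(x_{S_J})\big),\qquad \mu(x)=F(g(x)).\tag{2}$$
The tables are *random* if all their entries are independent and uniform. Only $Q$ grows, and implied constants may depend on the fixed data. Two nonzero nonnegative measures are *$\delta$-close* if their normalizations are within total variation distance $\delta$.

*Definition 2:* A *triangulation* is a chordal graph $\Gamma$ on $[n]$ in which every $D_m$ is a clique. Let $\operatorname{cl}(\Gamma)$ be its largest clique size, and let
$$W(\Gamma)=\{j: S_j\text{ is a clique of }\Gamma\}.$$
Let $\mathcal K_t$ be the cone of sums $\sum_\Gamma F_\Gamma$ over triangulations with $\operatorname{cl}(\Gamma)\le t$, where $F_\Gamma:\mathbb Z_p^J\to[0,\infty)$ depends only on the coordinates in $W(\Gamma)$. The *width* $\tau(F)$ is the least $t$ with $F\in\mathcal K_t$. □

The complete graph shows that $\tau(F)\le n$. Each $\mathcal K_t$ is finitely generated, hence closed.

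We use three standard facts [17]. The intersection graph of subtrees of a tree is chordal. Pairwise intersecting subtrees have a common node. A chordal graph on $n$ vertices has at most $n$ maximal cliques.

Let $\zeta$ be a primitive complex $p$th root of unity, and put $\chi_\xi(z)=\zeta^{\xi\cdot z}$ for $\xi,z\in\mathbb Z_p^J$. Set $N=\lceil(\ln Q)^3\rceil$. The following lemma contains all that we need from the randomness of the tables.

*Lemma 1:* With probability $1-o(1)$, random tables have both of the following properties.

a) For $x$ uniform on $\Omega$ and every $\xi\ne0$, $|\boldsymbol E\,\chi_\xi(g(x))|\le Q^{-1/4}$.

b) Let $\xi_j\ne0$, let $\{C,C'\}$ be a partition of $[n]$, and let $i\in S_j\cap C$ and $i'\in S_j\cap C'$. Let $\alpha,\alpha'$ be nonnegative measures of mass at most one on $[Q]^C$ and $[Q]^{C'}$. Suppose that they give mass at most $N^{-3}$ to each value of $x_i$ and of $x_{i'}$, respectively. Then
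$$\Big|\sum_x\alpha(x_C)\,\alpha'(x_{C'})\,\chi_\xi(g(x))\Big|\le2N^{-1/4}.$$

*Proof:* See Appendix A. □

## III. Extracting a Triangulation From a Program

Throughout this section, fix a monotone program of size $s$ that computes $Z_\nu$ for some nonzero $\nu\ge0$.

### A. Random Parse Trees

Remove the gates that compute zero or do not lead to the output. Replace the gates that compute constants by those constants. At most $2s+1$ gates remain. Let $w(\gamma)>0$ be the value of gate $\gamma$ when all indeterminates equal one.

Grow a random *parse tree* downward from the output. At a product, continue to each nonconstant argument. At a sum $\gamma$, continue to one argument $\gamma'$, chosen with probability $w(\gamma')/w(\gamma)$. By induction, the product of the leaves is a monomial of $Z_\nu$, drawn with probability proportional to its coefficient. The tree thus has exactly one leaf for each $m\in[M]$, and the leaves determine a random configuration $\mathbf x$ with law $\nu/\nu(\Omega)$.

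Any subtree rooted at $\gamma$ can be substituted for any other, and no monomials cancel. So the set $A_\gamma\subseteq[M]$ of leaves below $\gamma$ depends only on $\gamma$. Since $A_\gamma\neq\emptyset$ and the program is acyclic, a gate occurs at most once in a parse tree.

We label each edge by the gate at its lower end. The probability of a tree is the product of the probabilities of its choices. Hence, given that edge $\gamma$ occurs, the parts of the tree on its two sides are independent.

### B. Compressing Partial Assignments

A gate need not depend on the variables in any simple way. The next lemma lets us describe it by a short list of partial assignments, outside which every variable is unpredictable.

*Lemma 2:* Let $Y$ be a random assignment of values in $[Q]$ to a random set $I^+\subseteq[n]$. There is a randomized rule that, given $Y$, selects $I\subseteq I^+$ so that the *message* $(I^+,I,Y|_I)$ has the following properties.

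a) It takes at most $\Lambda:=3^n\,n!\,N^{3n}$ values.

b) Given the message, each $Y_i$ with $i\in I^+\setminus I$ takes each value with probability at most $N^{-3}$.

*Proof:* Put $L=N^3$, and treat each value of $I^+$ separately. We maintain a decomposition of the law of $Y$, restricted to this event, into nonnegative measures $\lambda_y$. Here $y$ ranges over assignments to subsets $I\subseteq I^+$. We require that $\lambda_y$ be supported on extensions of $y$. For $i\in I^+\setminus I$, we also require that no value of $Y_i$ carry more than a fraction $1/L$ of its mass. Initially the $\lambda_y$ are point masses with $I=I^+$.

Process the sets $I$ in order of decreasing size. Suppose that more than $n!L^n$ of the $\lambda_y$ with domain $I$ are nonzero. By the sunflower lemma [18], any family of more than $t!(L-1)^t$ sets of size $t$ contains $L$ sets whose pairwise intersections coincide. Apply it to the sets $\{(i,y_i):i\in I\}$. We obtain $y^1,\dots,y^L$ that agree on some $I'\subsetneq I$ and are pairwise distinct at every $i\in I\setminus I'$.

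Let $\kappa$ be the least mass of the $\lambda_{y^l}$. From each of them remove the multiple of itself that has mass $\kappa$. Add the removed measures to $\lambda_{y'}$, where $y'$ is the common restriction to $I'$. In the added measure, each variable in $I\setminus I'$ is uniform on $L$ values. The requirement on variables in $I^+\setminus I$ is preserved by scaling and by sums.

This step makes some $\lambda_{y^l}$ zero. We repeat it until at most $n!L^n$ nonzero measures have domain $I$. When all sets have been processed, the rule outputs $y$ with probability proportional to $\lambda_y(Y)$. There are $3^n$ pairs $I\subseteq I^+$, which gives a). □

We say that the message *keeps* the variables in $I$ and *drops* those in $I^+\setminus I$.

### C. Messages and Bags

Give each variable $i$ a *home* $m(i)$ with $i\in D_{m(i)}$. We send messages in both directions along the edges of the parse tree.

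*Algorithm 1:* To send a message along an edge labeled $\gamma$, a node does the following.

- It forms the union $Y$ of the partial assignments kept by the messages arriving on its other edges. Leaf $m$ instead takes the values of the variables with home $m$.
- It applies the rule of Lemma 2 to $Y$, with fresh randomness. The rule is the one for the law of this $Y$ given that $\gamma$ occurs.

Each rule depends only on $\gamma$ and the direction. The upward rules are defined first, from the inputs toward the output. The downward rules are then defined in the opposite order. All the partial assignments are restrictions of $\mathbf x$, so their unions are consistent.

From now on, a *side* of an edge means that part of the parse tree together with the randomness used by its nodes. Given that $\gamma$ occurs, its two sides are independent, and each message on $\gamma$ is a function of the side it leaves. The two sides therefore remain independent given both messages.

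*Lemma 3:* Condition on the occurrence of edge $\gamma$ and on the message leaving the side that contains leaf $m(i)$. If this message does not keep $i$, then $\mathbf x_i$ takes each value with probability at most $N^{-3}$.

*Proof:* We use induction in the order in which the rules were defined. If the message drops $i$, apply Lemma 2b).

Otherwise $i\notin I^+$. Then there is a preceding edge $\gamma'$ on the path from leaf $m(i)$, and its message does not keep $i$. Condition further on the label $\gamma'$, on that message, and on the entire side of $\gamma'$ away from $m(i)$. These data determine the event on which we first conditioned. By independence of the sides of $\gamma'$, the resulting law of $\mathbf x_i$ is its law given only $\gamma'$ and that message. Apply the induction hypothesis and average. □

The *bag* of a node is the set of variables kept by the messages arriving at it. The bag of leaf $m$ also contains the variables with home $m$. Let $T_i$ be the set of nodes whose bags contain $i$. A variable travels only away from its home, and only out of nodes whose bags contain it. So $T_i$ is a subtree containing leaf $m(i)$.

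Let $\boldsymbol\Gamma$ be the random graph on $[n]$ in which $i$ and $i'$ are adjacent when $T_i\cap T_{i'}\ne\emptyset$.

*Lemma 4:* The graph $\boldsymbol\Gamma$ is a triangulation. For each $t$ there is a fixed set of at most $2(2s+1)\Lambda^3Q^{n-t}$ configurations that contains $\mathbf x$ whenever $\operatorname{cl}(\boldsymbol\Gamma)\ge t$.

*Proof:* As an intersection graph of subtrees, $\boldsymbol\Gamma$ is chordal, and each of its cliques lies in a bag.

Let $i\in D_m$ with $m\ne m(i)$, and let $\gamma$ be an edge between these two leaves. Given that $\gamma$ occurs, $\mathbf x_i$ is a function of each of two independent sides, so it is constant. By Lemma 3, the message on $\gamma$ toward leaf $m$ keeps $i$. Thus the bag of leaf $m$ contains $D_m$, and $D_m$ is a clique.

A bag and the values of $\mathbf x$ on it are determined by the gate, its chosen argument if it is a sum, and at most three arriving messages. There are at most $2(2s+1)\Lambda^3$ possibilities. Each one with a bag of size at least $t$ is consistent with at most $Q^{n-t}$ configurations. □

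## IV. The Exponent of Monotone Marginalization

We first show that, on the event $\boldsymbol\Gamma=\Gamma$, the program has almost no control over the tables outside $W(\Gamma)$.

*Lemma 5:* Suppose that the tables satisfy Lemma 1b). Let $\Gamma$ be a triangulation, and let $\xi_j\ne0$ for some $j\notin W(\Gamma)$. Then
$$\big|\boldsymbol E\big[\chi_\xi(g(\mathbf x))\,1(\boldsymbol\Gamma=\Gamma)\big]\big|\le2^{n^2+1}N^{-1/4}.$$

*Proof:* Choose distinct $i,i'\in S_j$ that are not adjacent in $\Gamma$. Consider triples $(\gamma,u,v)$ in which $A_\gamma$ contains exactly one of $m(i)$ and $m(i')$. Here $u$ and $v$ are values of the messages on $\gamma$ leaving the sides of $m(i)$ and $m(i')$, respectively. Call the triple *separating* if $u$ drops $i$ and $v$ does not keep $i'$.

At most one separating triple occurs, because $i$ is dropped at most once on the path between the two homes. If $\boldsymbol\Gamma=\Gamma$, then one does occur. Indeed, $T_i$ and $T_{i'}$ are then disjoint, so the path has an edge that leaves $T_i$, and $i$ is dropped there. The reverse message arrives at a node of $T_i$, so it cannot keep $i'$.

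Condition on a separating triple. Let $C$ and $C'$ be the variables with homes on the sides of $m(i)$ and $m(i')$. The sides are independent. By Lemma 3, neither $\mathbf x_i$ nor $\mathbf x_{i'}$ takes any value with probability above $N^{-3}$.

With $u$ and $v$ fixed, each side determines its own bags. Hence $\boldsymbol\Gamma$ is the union of two graphs, one determined by each side. The event $\boldsymbol\Gamma=\Gamma$ is therefore a disjoint union of at most $2^{n^2}$ events $E\cap E'$, where $E$ and $E'$ depend on the respective sides. For each of them, apply Lemma 1b) to the conditional probabilities
$$\alpha(y)=P(\mathbf x_C=y,\ E),\qquad\alpha'(y')=P(\mathbf x_{C'}=y',\ E').$$
Summing over these events and averaging over the separating triples gives the bound. □

We can now state the main theorem.

*Theorem 6:* Fix the local domains, the scopes and $F$. Let $\tau=\tau(F)$, and let $\mu$ be given by (2).

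a) For all tables, $Z_\mu$ has a monotone program of size $O(Q^\tau)$. It is a sum of a bounded number of conventional GDL computations.

b) There are $\delta,c>0$, independent of $Q$, such that for random tables the following holds with probability $1-o(1)$. For every $\nu$ that is $\delta$-close to $\mu$, every monotone program for $Z_\nu$ has size at least
$$c\,Q^\tau/(\ln Q)^{27n}.$$

*Proof:* For a), write $F=\sum_\Gamma F_\Gamma$ with $\operatorname{cl}(\Gamma)\le\tau$. Expand each $F_\Gamma(g(x))$ as a nonnegative combination of the products $\prod_{j\in W(\Gamma)}1(g_j(x_{S_j})=z_j)$. Each factor of such a product, and each $X_m$, depends on a clique of $\Gamma$. So GDL on a junction tree of the cliques of $\Gamma$ sums the term in $O(Q^\tau)$ operations.

For b), put $\bar F=F/\|F\|_1$. Let $\eta$ be the $\ell_1$ distance from $\bar F$ to the closed cone $\mathcal K_{\tau-1}$. Then $\eta>0$, and we set $\delta=\eta/4$.

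Assume that the tables satisfy Lemma 1. By part a) of that lemma and Fourier inversion, $g(x)$ is within $o(1)$ of uniform when $x$ is uniform. Two consequences follow for the normalization of $\mu$. Its density with respect to the uniform law is at most a constant $K$. The law that it gives to $g(x)$ is $\bar F+o(1)$.

Apply Section III to a program of size $s$ for $Z_\nu$, and define
$$P_\Gamma(z)=P\big(g(\mathbf x)=z,\ \boldsymbol\Gamma=\Gamma\big).$$
Since $\nu$ is $\delta$-close to $\mu$,
$$\Big\|\bar F-\sum_\Gamma P_\Gamma\Big\|_1\le2\delta+o(1).\tag{3}$$
Lemma 4 and the density bound give
$$\sum_{\operatorname{cl}(\Gamma)\ge\tau}\|P_\Gamma\|_1\le\delta+2K(2s+1)\Lambda^3Q^{-\tau}.\tag{4}$$

Let $\bar P_\Gamma$ be the average of $P_\Gamma$ over the coordinates outside $W(\Gamma)$. It is nonnegative and depends only on the coordinates in $W(\Gamma)$. Averaging deletes exactly the Fourier coefficients bounded in Lemma 5. Hence $\|P_\Gamma-\bar P_\Gamma\|_1=o(1)$, uniformly over programs.

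The sum of the $\bar P_\Gamma$ with $\operatorname{cl}(\Gamma)<\tau$ lies in $\mathcal K_{\tau-1}$. So (3) and (4) imply
$$\eta\le3\delta+2K(2s+1)\Lambda^3Q^{-\tau}+o(1).$$
The result follows because $\Lambda=O((\ln Q)^{9n})$. □

## V. The Value of a Negative Atom

Theorem 6 reduces the search for a hard measure to a finite problem. We need a function $F$ of large width that becomes a sum of small nonnegative terms once a constant is added. We will count the violated equations of an inconsistent linear system.

### A. A Function of Large Width

Fix $1\le d\le M$ and an integer $h\ge3$. Set
$$n=Mh^2,\qquad a=dh^2,\qquad b=a-h .$$
Let the local domains be disjoint blocks of $h^2$ variables. Each $\mathcal F_m$ then has $q=Q^{h^2}$ atoms.

The unknowns $z_j$ are indexed by triples $j=(l,f,r)\in[h]\times[n]^{h-1}\times[b/h]$. The scope $S_j$ is the set of entries of $f$. There is one equation for each tuple $e\in[n]^h$. It *involves* the $b$ unknowns $(l,f,r)$ in which $f$ is $e$ with its $l$th entry deleted. We write $|y|$ for the Hamming weight of a vector $y$.

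*Lemma 7:* For a sufficiently large prime $p$, there is a system $Hz=\beta$ over $\mathbb Z_p$, with each row supported on the unknowns it involves, that has the following properties.

a) For every $A\subseteq[n]$ with $|A|=a$, the equations indexed by $A^h$ have no common solution.

b) Every row vector $y$ with $0<|y|\le(b-1)^h$ satisfies $|yH|>|y|/(b-1)$.

*Proof:* See Appendix B. □

Let $V(z)$ be the number of equations violated by $z$, and put $F=2V-1$. By Lemma 7a), $F\ge1$.

*Lemma 8:* $\tau(F)>(b-1)(2nb)^{-1/(h-1)}$.

*Proof:* Call $y$ *short* if $|y|\le(b-1)^h/2$. By Lemma 7b), the map $y\mapsto yH$ is injective on short vectors. Define a linear functional on the functions of $z$ by
$$\mathcal L(\chi_\xi)=\begin{cases}\zeta^{\,y\cdot\beta},&\text{if }\xi=yH\text{ with }y\text{ short},\\0,&\text{otherwise.}\end{cases}$$
Then $\mathcal L(1)=1$. The indicator that equation $e$ holds is $p^{-1}\sum_{u\in\mathbb Z_p}\zeta^{-u\beta_e}\chi_{uH_e}$, and $\mathcal L$ maps it to one. Hence $\mathcal L(V)=0$ and $\mathcal L(F)=-1$.

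Let $W$ be any set of at most $(b-1)^{h-1}/2$ unknowns. The short vectors $y$ with $yH$ supported on $W$ form a subspace. Indeed, the sum of two of them has weight at most $(b-1)^h$. By Lemma 7b) its weight is then at most $(b-1)|W|$, so it is short.

Let $\Xi$ be the image of this subspace under $H$. The map $yH\mapsto y\cdot\beta$ is a well-defined linear form on $\Xi$, so it equals $\xi\mapsto\xi\cdot z^0$ for some $z^0$. On every character supported on $W$, the functional $\mathcal L$ agrees with expectation under the uniform law on $z^0+\Xi^\perp$. Thus $\mathcal L$ is nonnegative on nonnegative functions of $z_W$.

A triangulation with $\operatorname{cl}(\Gamma)\le t$ has at most $n$ maximal cliques, so $|W(\Gamma)|\le nb\,t^{h-1}$. If $t\le(b-1)(2nb)^{-1/(h-1)}$, this is at most $(b-1)^{h-1}/2$. Then $\mathcal L$ is nonnegative on $\mathcal K_t$, and $F\notin\mathcal K_t$. □

### B. Signed Versus Positive Liftings

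Write $y_m\in[q]$ for the atom of $\mathcal F_m$, so that $\Omega=[q]^M$.

*Theorem 9:* Fix $1\le d\le M$ and $\epsilon>0$. There is $\delta>0$ such that, for infinitely many $q$, some strictly positive measure $\mu$ on $[q]^M$ has the following properties.

a) There is a lifting with a star-shaped junction tree whose auxiliary center has at most $q^\epsilon$ atoms. The lifted measure is nonnegative outside one of these atoms. Message passing on this tree takes $O(q^{1+\epsilon})$ operations.

b) For every $B\subseteq[M]$ with $|B|=d$, the measure $\mu$ is a sum of at most $q^\epsilon$ terms $\phi(y_B)\prod_{m\notin B}\phi_m(y_m)$ with nonnegative factors.

c) For every $\nu$ that is $\delta$-close to $\mu$, every monotone program for $Z_\nu$ has size at least $q^{d-\epsilon}$.

*Proof:* The bound of Lemma 8, divided by $h^2$, tends to $d$ as $h\to\infty$. Fix $h>1/\epsilon$ large enough that $\tau(F)>(d-\epsilon)h^2$. For large $Q$, choose tables for which Theorem 6b) holds, and let $\mu=F\circ g$. This gives c).

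Whether $g(x)$ violates equation $e$ depends only on the at most $h$ variables that occur in $e$. This event is therefore a disjoint union of at most $Q^h$ sets, each defined by fixing those variables. The indicator of such a set is a product of functions of $y_1,\dots,y_M$. Hence
$$\mu=-1+\psi_1+\dots+\psi_R,\qquad R\le(nQ)^h,\tag{5}$$
where each $\psi_r$ is a nonzero product of nonnegative functions. Since $h<\epsilon h^2$, we have $R+1\le q^\epsilon$ for large $Q$.

For a), put $\psi_0=-1$. Lift to $\Omega\times\{0,\dots,R\}$ with $\mu'(x,r)=\psi_r(x)$. Let the center be generated by $r$, with the $\mathcal F_m$ as leaves. Each $\psi_r$ is a product with nonzero total mass, so the leaves are mutually conditionally independent given the center. No leaf has an atom of measure zero, because $\mu>0$. The star is thus a junction tree, and each edge carries a $q\times(R+1)$ matrix.

For b), let $A$ be the union of the blocks in $B$, so that $|A|=a$. In (5), merge the constant $-1$ with all the terms that come from equations in $A^h$. The result depends only on $y_B$, and it is at least one by Lemma 7a). The remaining terms already have the required form. □

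For $d=M$, brute force takes $O(q^M)$ operations, while reading the input takes $\Omega(q)$. The exponents in a) and c) are therefore both optimal to within $\epsilon$.

### C. Combining Cheap Independencies

The construction of [2, Sec. V] creates independencies one after another. One might hope that positive atoms suffice whenever each independence is cheap to create on its own.

*Definition 3:* A nonnegative measure on $[q]^M$ is *$(k,R)$-separable* if, for every partition of $[M]$ into at most $k$ parts, it is a sum of at most $R$ products of nonnegative functions of the parts. □

Equivalently, for each such partition there is a positive lifting in which an auxiliary σ-field with at most $R$ atoms makes the parts conditionally independent.

*Corollary 10:* Fix $1\le k\le M$ and $\epsilon>0$. Every $(k,q^\epsilon)$-separable measure on $[q]^M$ has a monotone program of size $O(q^{\lceil M/k\rceil+\epsilon})$. For infinitely many $q$, some such measure requires size $q^{\lceil M/k\rceil-\epsilon}$, although a signed lifting marginalizes it in $O(q^{1+\epsilon})$ operations.

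*Proof:* For the upper bound, take a balanced partition and sum each factor of each term by brute force. For the lower bound, apply Theorem 9 with $d=\lceil M/k\rceil$. Every partition into at most $k$ parts has a part that contains a set $B$ of size $d$. So Theorem 9b) gives separability. □

## VI. Examples

*Example 2: Example 1 Revisited:* Here $F(z)=(z_1+z_2+z_3-1)^2+c$ on $\{0,1\}^3$. A triangulation with clique size two has at most two edges. So $\mathcal K_2$ is generated by the nonnegative functions of two coordinates. For $c\ge1/2$, (1) gives $\tau(F)=2$.

Now let $\mathcal L$ put weight $-1/4$ on $000$ and $111$, and weight $1/4$ on the other six points. Summing out any one coordinate leaves the weights $0,\frac12,\frac12,0$. Thus $\mathcal L$ is nonnegative on $\mathcal K_2$. Since $\mathcal L(F)=c-1/2$, we have $\tau(F)=3$ for $c<1/2$. By Theorem 6, the monotone exponent for random matrices falls from three to two exactly at $c=1/2$. □

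*Example 3: Unstructured Product Kernels:* Let $F(z)=\prod_j\phi_j(z_j)$, with each $\phi_j$ nonnegative and nonconstant. Then $F$ has a nonzero Fourier coefficient at some $\xi$ whose entries are all nonzero. In any decomposition of $F$, some $F_\Gamma$ must also have a nonzero coefficient at $\xi$. This forces $W(\Gamma)=[J]$.

Hence $\tau(F)$ is the optimal clique size for triangulating the moral graph of the local domains and the scopes together. For random tables, the conventional GDL is optimal among monotone programs up to polylogarithmic factors. This parallels [2, Example 8], where lifting a problem without special structure returned a conventional junction tree. □

## VII. Conclusion

For a fixed number of variables and random local tables over a large alphabet, we have determined the exponent of monotone marginalization. A sum of conventional triangulations attains it, so positive splitting of atoms cannot improve on such a sum. Negative atoms can lower the exponent from nearly $M$ to nearly one. The signed measures of [2] thus affect which algorithms exist, as well as how easily they are found.

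The hard measures are not explicit, and their alphabets are very large compared with $M$. The tolerance $\delta$ may be very small, and the lower bounds do not cover programs that divide by computed quantities. We do not know the analogue of Theorem 6 for signed liftings.

## Appendix A
## Proof of Lemma 1

For a), choose $j$ with $\xi_j\ne0$. If $x_{S_j}\ne x'_{S_j}$, then $\chi_\xi(g(x))\overline{\chi_\xi(g(x'))}$ has mean zero over the tables. The expected value of $|\boldsymbol E_x\chi_\xi(g(x))|^2$ is therefore at most $1/Q$. Apply Markov's inequality and a union bound over $\xi$.

For b), there are boundedly many choices of $\xi,j,C,i,i'$, so we fix one. Consider lists $y^1,\dots,y^N\in[Q]^C$ and $\tilde y^1,\dots,\tilde y^N\in[Q]^{C'}$. Call them *distinct* if the values $y^u_i$ are pairwise different and the values $\tilde y^v_{i'}$ are pairwise different. Put
$$\Delta=N^{-2}\sum_{u,v}\chi_\xi\big(g(y^u,\tilde y^v)\big).$$

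For distinct lists, $g_j$ is evaluated at $N^2$ different arguments. Given the other tables, the summands are independent, with mean zero and modulus one. Hoeffding's inequality for the real and imaginary parts gives
$$P\big(|\Delta|>N^{-1/4}\big)\le4\exp(-N^{3/2}/4).$$
There are at most $Q^{nN}$ pairs of lists, and $\sqrt N\ge(\ln Q)^{3/2}$. So with probability $1-o(1)$, all distinct lists have $|\Delta|\le N^{-1/4}$.

Fix such tables. Let $\alpha,\alpha'$ have masses $\kappa,\kappa'$, which we may assume are positive. Draw all entries of the two lists independently from $\alpha/\kappa$ and $\alpha'/\kappa'$. The sum to be bounded equals $\kappa\kappa'\boldsymbol E\Delta$. The lists fail to be distinct with probability at most $\binom N2N^{-3}(1/\kappa+1/\kappa')$. Since $|\Delta|\le1$ and $\kappa,\kappa'\le1$,
$$\kappa\kappa'|\boldsymbol E\Delta|\le N^{-1/4}+N^{-1}\le2N^{-1/4}.\qquad\square$$

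## Appendix B
## Proof of Lemma 7

Choose $\beta$ and the permitted entries of $H$ independently and uniformly. The number $n^h$ of equations and the number $J$ of unknowns do not depend on $p$.

For a), the $a^h$ equations indexed by $A^h$ involve only $b\,a^{h-1}<a^h$ unknowns. Given $H$, they are consistent with probability at most $1/p$. So a) fails with probability at most $2^n/p$.

For b), let $E$ be a nonempty set of equations, and fix $y$ with support $E$. The entries of $yH$ at the unknowns involved in $E$ are independent and uniform. Any specified $|E|$ of them all vanish with probability $p^{-|E|}$. Up to scaling, there are at most $p^{|E|-1}$ such vectors $y$. So, except with probability at most $2^{n^h+J}/p$, fewer than $|E|$ of these entries vanish, for every $E$ and $y$. For large $p$, some system has both this property and a).

Let $E_l$ be the projection of $E\subseteq[n]^h$ that deletes entry $l$. The Loomis–Whitney inequality [19] states that $\prod_l|E_l|\ge|E|^{h-1}$. By the arithmetic–geometric mean inequality, the number of unknowns involved in $E$ is
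$$\frac bh\sum_{l=1}^h|E_l|\ge b\,|E|^{1-1/h}.$$
If $|E|\le(b-1)^h$, this is at least $b|E|/(b-1)$. Therefore
$$|yH|>\frac{b|E|}{b-1}-|E|=\frac{|y|}{b-1}.\qquad\square$$
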